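# A short proof of the linear relation between input and first layer in neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The first layer of a feed-forward neural network limits what the rest of the network can distinguish. A theorem of Grillo states that $\Theta(k)$ first-layer units are necessary and sufficient to solve, within a fixed error, every classification problem on a $k$-dimensional grid that satisfies a continuity hypothesis. We give a short proof that relies on no outside result. One pigeonhole count treats threshold and sigmoidal units together, without hyperplane arrangements, Stirling's formula or a simulation between activation functions. The proof holds for every error $\varepsilon<1$, and it closes a gap in the original treatment of positive error.

**Keywords** Neural networks · Computational learning theory · Random partitions

**Mathematics Subject Classification (2020)** 68T07 · 68Q17

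## 1 Introduction

A basic question about artificial neural networks is how large an architecture must be before any choice of weights can solve a given task. The first layer has a special role, since no later layer can separate two inputs that it has merged.

For continuous domains, linear lower bounds on this layer follow from linear algebra: with fewer units than input coordinates, the network is constant along some direction. This idea appears, for example, in [8, Theorem 4.4] and [3, Proposition 3.2]. It does not apply to a finite grid, where a single linear form can be injective.

Grillo [6] studied the finite grid, with target functions that are constant on balls of a prescribed radius. His main result is that the first layer needs $\Theta(k)$ units for inputs of dimension $k$. The lower bound in [6] starts from a function with many categories. It then counts the regions of a hyperplane arrangement, applies Stirling's formula and separates two cases. Finally, it repeats the argument for sigmoidal units by simulating them with threshold units. We know of no other proof.

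Here the whole analysis of the network is replaced by one observation: $m$ units with $V$ values each allow at most $V^m$ outputs. It is then enough to have a target function with two properties.

1. Most inputs have a non-null category.
2. Each category contains an exponentially small fraction of those inputs.

The function used in [6] lacks the first property, and this leaves a gap when the error is positive (Remark 1). We obtain both properties by ordering the inputs at random and labelling each input by the first point near it.

This labelling is the random partition of Calinescu, Karloff and Rabani [2]. Its analysis by a ratio of ball volumes is taken from Mendel and Naor [7, proof of Lemma 3.1], and Głuch and Urbanke [5] have used such partitions to build robust classifiers. Choosing a radius of slow growth is a variant of Awerbuch's ball growing [1], and the volume estimate uses Chernoff's exponential weights [4]. Our contribution is to combine these ideas into a proof of Grillo's theorem. The few lines needed from each are proved below.

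Section 2 recalls the classification model and constructs the target function. Section 3 describes the networks. Section 4 proves the lower and upper bounds, and Section 5 discusses them.

## 2 A model for classification tasks

We use the model of [6]. Let $A=\{a_1,\dots,a_n\}$, where $n\ge2$ and $a_{j+1}-a_j=\Delta>0$. The set of inputs is $S=A^k$, with the taxicab distance $d_1(x,y)=\sum_i|x_i-y_i|$. The parameters $n$, $\Delta$, $\beta\ge0$ and $0\le\varepsilon<1$ stay fixed as $k$ grows.

The set $T$ of categories contains a null category $\emptyset$. The model puts no bound on the number of categories, so we use the points of $S$ as names for non-null categories. Remark 2 shows that fewer are enough.

**Definition 1** A classifier *approximates* $f:S\to T$ *within error* $\varepsilon$ if it agrees with $f$ on at least $(1-\varepsilon)|S|$ inputs.

**Definition 2** A function $f:S\to T$ is *$\beta$-regular* if there is a family of closed taxicab balls in $S$, each of radius at least $\beta$, such that $f$ is constant on each ball and equals $\emptyset$ outside their union.

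Counting is easier with the Hamming distance $d(x,y)$, the number of coordinates in which $x$ and $y$ differ. Write
$$B(x,t)=\{y\in S: d(x,y)\le t\},\qquad b(t)=|B(x,t)|,\qquad r=\lfloor\beta/\Delta\rfloor .$$
The volume $b(t)$ does not depend on $x$. Each differing coordinate contributes at least $\Delta$ to $d_1$, so $d_1(x,y)\le\beta$ implies $d(x,y)\le r$.

The first lemma finds a ball that is exponentially small and grows slowly.

**Lemma 1** *For each $p\in(0,1)$ there is $\theta\in(0,1)$ such that, for every $k$, some integer $\rho\ge0$ satisfies*
$$b(\rho)\ge p\,b(\rho+2r)\qquad\text{and}\qquad b(\rho)\le(k+1)\theta^k|S|. \tag{1}$$

*Proof* Fix $q\in(0,1)$ with $q^{4r}\ge p$. Let $\rho$ maximize $b(t)q^{2t}$ over the integers $t\ge0$; the maximum exists because $b$ is bounded. Comparing $t=\rho$ with $t=\rho+2r$ gives the first inequality.

For the second, use the identity $\sum_{y\in S}z^{d(x,y)}=(1+(n-1)z)^k$ twice. With $z=q$, keep only the terms with $d(x,y)\le\rho$. With $z=q^2$, group the terms by their distance $t\in\{0,\dots,k\}$, each group contributing at most $b(t)q^{2t}$. We get
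$$b(\rho)q^{\rho}\le(1+(n-1)q)^k,\qquad (k+1)\,b(\rho)q^{2\rho}\ge(1+(n-1)q^2)^k .$$
Dividing the square of the left inequality by the right one gives $b(\rho)\le(k+1)\theta^kn^k$, where
$$\theta=\frac{(1+(n-1)q)^2}{n(1+(n-1)q^2)}=1-\frac{(n-1)(1-q)^2}{n(1+(n-1)q^2)}<1. \qquad\square$$

The second lemma turns this ball into the target function.

**Lemma 2** *Let $p$ and $\theta$ be as in Lemma 1. For every $k$ there are a $\beta$-regular function $f$ and a set $C\subseteq S$ with $|C|\ge p|S|$, such that $f$ takes each value at most $(k+1)\theta^k|S|$ times on $C$.*

*Proof* Take $\rho$ from Lemma 1. Given a linear order on $S$, define
$$h(x)=\text{the first point of }B(x,\rho+r),$$
$$C=\{c\in S:\text{ the first point of }B(c,\rho+2r)\text{ lies in }B(c,\rho)\}.$$
Under a uniformly random order, each $c$ belongs to $C$ with probability $b(\rho)/b(\rho+2r)\ge p$. Hence we may fix an order with $|C|\ge p|S|$.

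If $c\in C$ and $d(c,x)\le r$, then
$$B(c,\rho)\subseteq B(x,\rho+r)\subseteq B(c,\rho+2r).$$
The first point of the largest ball lies in the smallest, so all three have the same first point. Thus $h(x)=h(c)\in B(c,\rho)$.

Put $f=h$ on the taxicab balls of radius $\beta$ centered in $C$, and $f=\emptyset$ elsewhere. Then $f$ is constant on each of these balls, so it is $\beta$-regular. The points $c\in C$ with $f(c)=y$ all lie in $B(y,\rho)$, whose size is bounded by (1). □

## 3 Considerations about the networks

In a feed-forward neural network (FFNN), as in [6], only the first layer reads the input. A unit of this layer computes $\varphi(w\cdot x+w_0)$ for an activation function $\varphi$. Two kinds of activation are considered. One is the threshold function $th$, equal to $1$ on $[0,\infty)$ and to $0$ elsewhere. The other is the class $\mathbf G$ of monotone functions $\varphi:\mathbb R\to[-1,1]$ with limits $\pm1$ at $\pm\infty$.

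**Definition 3** The *base* of an FFNN is the number of its first-layer units. An FFNN *can approximate* $f$ if it does so for some choice of weights and biases, which may depend on $f$.

A threshold unit takes two values. For activations in $\mathbf G$, the lower bound of [6] assumes finite precision, so that each unit takes at most a fixed number $V$ of values. The next lemma is the only fact about networks that our lower bound uses.

**Lemma 3** *If an FFNN has base $m$ and each first-layer unit takes at most $V$ values, then for any fixed weights and biases it outputs at most $V^m$ categories.*

*Proof* The output is a function of the $m$ values in the first layer. □

## 4 Results

The following lower bound contains Theorems 1 and 2 of [6]. Threshold units correspond to $V=2$.

**Theorem 1** *Fix $V\ge2$. Let $\mathscr N$ be an FFNN with base $m$, whose first-layer units take at most $V$ values each. If $\mathscr N$ can approximate every $\beta$-regular function $f:S\to T$ within error $\varepsilon$, then $m\in\Omega(k)$.*

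*Proof* Fix $p\in(\varepsilon,1)$ and take $f$ and $C$ from Lemma 2. A network that approximates $f$ within error $\varepsilon$ is correct on at least $(p-\varepsilon)|S|$ points of $C$. By Lemma 3 it outputs at most $V^m$ categories, and each of them is correct on at most $(k+1)\theta^k|S|$ points of $C$. Therefore $p-\varepsilon\le V^m(k+1)\theta^k$, that is,
$$m\log V\ \ge\ k\log\frac1\theta-\log\frac{k+1}{p-\varepsilon}. \tag{2}$$
Since $\theta<1$ does not depend on $k$, we have $m\in\Omega(k)$. □

The matching upper bound contains Theorems 3 and 4 of [6]. We keep the unary encoding used there, and follow it with the standard lookup table of one unit per input. As in [6], there is one output unit per category, and the answer is the category of the only active one.

**Theorem 2** *Let $\varphi=th$ or $\varphi\in\mathbf G$. There is an FFNN with base $k|A|$, activation $\varphi$ in the first layer and threshold units elsewhere, that can compute every function $f:S\to T$ without error.*

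*Proof* For $1\le i\le k$ and $1\le j\le n$, let $\sigma_{ij}(x)\in\{-1,1\}$ be the sign of the nonzero number $x_i-a_j+\Delta/2$. The vector $\sigma(x)$ determines $x$. Hence $\sigma(c)\cdot\sigma(x)$ equals $kn$ if $x=c$, and is at most $kn-2$ otherwise.

The first layer computes $u_{ij}(x)=\varphi(M(x_i-a_j+\Delta/2))$. Put $v_{ij}=2u_{ij}-1$ if $\varphi=th$, and $v_{ij}=u_{ij}$ otherwise. For large $M$ we have $|v_{ij}(x)-\sigma_{ij}(x)|<1/(kn)$ for all $i$, $j$ and $x\in S$. So, for each $c\in S$, the second-layer unit
$$e_c(x)=th\big(\sigma(c)\cdot v(x)-kn+1\big)$$
is active exactly when $x=c$. The output unit $th\big(\sum_{c:f(c)=t}e_c(x)-1\big)$ is then active exactly when $f(x)=t$. □

The construction also works when $\varphi\in\mathbf G$ is rounded to the nearest of $V$ fixed values that include $\pm1$, since then $v=\sigma$ for large $M$. Together, Theorems 1 and 2 show that the minimum base is $\Theta(k)$. This completes the proof of the main result, and two remarks compare it with the original.

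**Remark 1** The target function of [6, Lemma 1] splits the coordinates into $\lfloor k/(2r+1)\rfloor$ blocks of length $2r+1$ and fixes any leftover coordinates. Its centers are the points that are constant on every block. The taxicab balls of radius $\beta$ around them are disjoint, and each receives its own category. For $\varepsilon=0$, this function and Lemma 3 give the entire lower bound at once:
$$V^m\ge n^{\lfloor k/(2r+1)\rfloor}. \tag{3}$$

For $\varepsilon>0$, the proof of [6, Theorem 1] asserts that the first layer must form at least $1-\varepsilon$ times as many regions as there are categories. However, the error is measured on inputs, and the assertion fails for this function when $\beta\ge\Delta$. There are at most $n^{k/3}$ balls, each with at most $(2k+1)^r$ points, so the fraction of non-null inputs tends to zero. For large $k$, the constant output $\emptyset$ already approximates the function within error $\varepsilon$. Lemmas 1 and 2 are needed only to cover positive error.

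**Remark 2** The construction in [6] requires exponentially many categories, and any exponential number is also enough here. Suppose that $T$ has only $N\ge\tau^k$ non-null categories, for a fixed $\tau>1$. Assign the non-null classes of the function in Lemma 2, one at a time, to the non-null category that currently holds the fewest points of $C$. Merging classes preserves $\beta$-regularity. Each category holds at most $|S|/N$ points of $C$ before its last addition, and so at most $(\tau^{-k}+(k+1)\theta^k)|S|$ at the end. This fraction is still exponentially small, so the count in Theorem 1 again gives $m\in\Omega(k)$.

## 5 Conclusions

The linear relation has a simple cause. A $\beta$-regular function can spread most inputs over exponentially small categories, while each first-layer unit passes on a bounded amount of information. The lower bound never uses that a unit forms a weighted sum or that its activation is monotone. It holds for arbitrary $V$-valued functions of the input.

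Two questions remain outside this argument.

- For fixed $n$, $V$ and $\varepsilon$, the choice $q=p^{1/(4r)}$ makes the coefficient of $k$ in (2) of order $1/r^2$, whereas (3) gives order $1/r$ for zero error. What is the correct dependence on $\beta$?
- Can the random order be replaced by an equally simple explicit target function that works for every $\varepsilon<1$?
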